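# Triangle Chain Machine: Multi-Neuron Lifting of Size $\varepsilon^{-O(\sqrt n)}$ for Piecewise Smooth Activations on Generic Polytopes

Claude

*Autonomous unpublished manuscript*

Multi-neuron verifiers enclose the graph of $n$ activations over an input polytope in a convex polyhedron. The Support Triangle Machine (STM) of Li and Hao builds such a polyhedron from single-neuron approximations. Its main theorem guarantees soundness, but does not bound the distance to the convex hull. The standard way to come within $\varepsilon$ of the hull is a grid, which costs $\varepsilon^{-n/2}$ constraints.

We present the *Triangle Chain Machine* (TCM), a lifting that is sound and $\varepsilon$-precise for every continuous, piecewise smooth activation. It uses auxiliary variables. For fixed $n$ and $\varepsilon\to0$, it needs at most $\varepsilon^{-\lfloor n/2\rfloor/2-o(1)}$ inequalities on every polytope. On generic polytopes, such as the image of any fixed polytope under almost every weight matrix, it needs at most $\varepsilon^{-\sqrt{n/2}-o(1)}$. For the square activation on generic full-dimensional polytopes, no linear formulation can lower the latter exponent by more than $2$.

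CCS Concepts: • **Software and its engineering → Formal software verification**; • **Theory of computation → Computational geometry**.

Additional Key Words and Phrases: Convex Approximation Lifting, Extended Formulations, Triangle Chain Machine

## 1 Introduction

A verifier for deep neural networks (DNNs) can prove only what its approximations preserve. For a group of $n$ neurons with inputs in a polytope $X$, the best convex approximation is the convex hull of the activation's graph over $X$. PRIMA [21], WraLU [18] and WraAct [19] approximate this hull directly. Li and Hao [17] introduced *Convex Approximation Lifting* (CAL), which starts from single-neuron approximations, and solved it with STM. Their main theorem [17, Theorem 4.7] states that the output of STM contains the graph.

**Motivation.** Containment alone also holds for the Cartesian product. A precision guarantee is available by interpolating the activation on a grid of spacing $\sqrt\varepsilon$ and taking the hull of all cells [4], at a cost of $O(\varepsilon^{-n/2})$ constraints. We know of no better exponent in the literature for general polytopes. The question is whether the exponent has to grow linearly with the number of neurons.

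**This Work.** On generic polytopes it does not. The reason is that a supporting hyperplane of the hull can touch the graph inside a face of $X$ only where a diagonal quadratic form is positive semidefinite on that face. Directions of clearly positive curvature cost only polylogarithmically many constraints. Only the nearly flat directions need a grid. Having $r$ flat directions imposes $r(r+1)/2$ conditions, whereas a diagonal form has $n$ parameters. Generically, therefore, $r<\sqrt{2n}$.

Let $k(n)$ be the largest integer $k$ with $k(k+1)/2\le n$. The table gives the exponent $e$ in the size $\varepsilon^{-e+o(1)}$, for a fixed continuous, piecewise smooth activation and a fixed polytope.

| | Exponent | $n=3$ | $n=10$ | $n=100$ |
|---|---|---|---|---|
| Grid | $n/2$ | 1.5 | 5 | 50 |
| TCM, every polytope | $\lfloor n/2\rfloor/2$ | 0.5 | 2.5 | 25 |
| TCM, generic polytope | $k(n-1)/2$ | 0.5 | 1.5 | 6.5 |
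| Lower bound ($x^2$, generic, full-dimensional) | Theorem 5.3 | 0.25 | 0.75 | 5 |

**Main Contributions.**

- We strengthen the soundness theorem of [17] to soundness with any prescribed precision, for continuous, piecewise smooth activations (Theorem 4.3).
- We bound the size of the lifting by a geometric parameter of $X$, its *flatness*. This at least halves the grid exponent on every polytope and reduces it to $O(\sqrt n)$ on generic ones.
- As a complement, we show that the order $\sqrt n$ cannot be improved (Theorem 5.3).

**Paper Outline.** Sect. 2 adds precision and size to the CAL problem. Sect. 3 develops triangle chains and flatness. Sect. 4 presents TCM, and Sect. 5 evaluates its optimality. Sect. 6 discusses earlier work and Sect. 7 concludes.

**Notations.** We take $0<\varepsilon<1/4$ and write $\Lambda=\log(1/\varepsilon)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$, the activation and the polytope, but not on $\varepsilon$. The *direction space* of a face is the linear space parallel to its affine hull; a polytope counts as one of its own faces. For $h\in\mathbb R^n$, put $q_h(v)=\sum_i h_iv_i^2$. For a subspace $L$ and $S\subseteq[n]$, put $L_S=\{v\in L: v_i=0\text{ for all } i\in S\}$.

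## 2 Convex Approximation Lifting

### 2.1 Function Over-approximation

Let $I$ be a compact interval and let $F:I\to\mathbb R$ be continuous. We call $F$ *piecewise smooth* if $I$ is a finite union of closed intervals, on each of which $F$ agrees with a function that is $C^\infty$ on a neighborhood of that interval. *Piecewise analytic* is defined in the same way. Sigmoid, Tanh, GELU, ELU, LeakyReLU, $e^x$ and $x^2$ are piecewise analytic. Every piecewise smooth $F$ is Lipschitz.

For a nonempty polytope $X\subseteq I^n$, apply $F$ coordinatewise and set
$$H(X,F)=\operatorname{conv}\{(x,F(x)):x\in X\}.$$
We use the same notation when each coordinate has its own function.

### 2.2 Problem Formulation

A set has *size* at most $s$ if it is an affine image of a polyhedron defined by $s$ inequalities and any number of equations. Sizes add under intersections and Minkowski sums. We also use a theorem of Balas [4]: the closed convex hull of a finite union of nonempty sets of sizes $s_j$ has size at most $\sum_j(s_j+1)$.

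**Definition 2.1 (Precise Lifting).** A polyhedron $\mathcal M$ is *$\varepsilon$-precise* for $(X,F)$ if
$$H(X,F)\ \subseteq\ \mathcal M\ \subseteq\ H(X,F)+\big(\{0\}\times[-\varepsilon,\varepsilon]^n\big).$$

The first inclusion is the conclusion of [17, Theorem 4.7]. The second bounds the loss for all linear properties at once: the error in optimizing $a\cdot x+b\cdot y$ is at most $\varepsilon\|b\|_1$.

**Definition 2.2 (Generic Polytope).** A statement holds for *generic* $X$ if, for every polytope $Z\subset\mathbb R^m$, it holds for $X=WZ+c$ for all $c$ and all $W\in\mathbb R^{n\times m}$ outside a set of Lebesgue measure zero.

Thus $X$ is the pre-activation set of a layer with an arbitrary input polytope and almost any weights. Taking $m=n$ shows that generic polytopes occur arbitrarily close to any given one.

### 2.3 Discussion

Unlike STM, we allow auxiliary variables, which an LP-based verifier accepts without eliminating them. Any given single-neuron approximations, or the output of STM, can be conjoined with $\mathcal M$ at the cost of their own constraints. Our bounds concern curved activations. If $F$ is piecewise linear, the hull is a fixed polytope and its size does not grow as $\varepsilon\to0$.

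## 3 Triangle Chains and Flatness

This section supplies a cheap approximation for the convex directions and a bound on the number of remaining ones.

### 3.1 Triangle Chain

The following gadget is the folding construction of Ben-Tal and Nemirovski [7], in the sawtooth form of [6, 26]. For $N\ge1$, let $K_N$ be the cone of all $(\alpha,\beta,\gamma)$ for which there are $z_0=\beta,z_1,\dots,z_N$ with
$$2|z_{j-1}|-\alpha\le z_j\le\alpha\quad(1\le j\le N),\qquad \gamma\ge\sum_{j=1}^N4^{-j}(2z_j+\alpha).$$
Its size is at most $3N+1$. When $\alpha=1$, each pair $(z_{j-1},z_j)$ lies in the triangle spanned by the graph of $2|z|-1$ on $[-1,1]$.

**Lemma 3.1.** *The cone $K_N$ contains $(1,t,t^2)$ for $|t|\le1$. Every point of $K_N$ satisfies $|\beta|\le\alpha$ and $\gamma-2t\beta+t^2\alpha\ge-4^{-N}\alpha$ for all real $t$.*

*Proof.* The first link gives $|\beta|\le\alpha$. If $\alpha=0$, all $z_j$ vanish and $\gamma\ge0$. Otherwise scale to $\alpha=1$. Then $|z_j|\le1$ and $z_{j-1}^2\le(z_j+1)^2/4$, so
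$$z_0^2\le\sum_{j=1}^N4^{-j}(2z_j+1)+4^{-N}z_N^2 .$$
Hence $\gamma\ge\beta^2-4^{-N}$, which gives the inequality. Choosing $z_j=2|z_{j-1}|-1$ makes the display an equality, which gives the first claim. □

For a polynomial $e(t)=\sum_{j=3}^De_jt^j$, put $\|e\|=\sum_j\binom j2|e_j|$. On $[-1,1]$ we have $|e|\le\|e\|/3$ and $|e''|\le2\|e\|$. We now extend the chain to nearly quadratic polynomials by multiplying its constraints by nonnegative polynomials.

**Lemma 3.2.** *Let $\psi(t)=ct^2+e(t)$ have degree at most $D$, where $D\ge2$ and $\|e\|\le c$. There is a polyhedron $P_\psi$ of size $O(DN)$ such that*
$$\{(t,s):|t|\le1,\ s\ge\psi(t)\}\subseteq P_\psi\subseteq\{(t,s):|t|\le1,\ s\ge\psi(t)-4^{1-N}c\}.$$

*Proof.* Introduce variables $m_0=1$, $m_1=t$, $m_2,\dots,m_D$. Let $\mathbf m$ be the linear functional on polynomials in $\tau$ with $\mathbf m(\tau^j)=m_j$. Impose $s\ge\mathbf m(\psi)$ and, for both signs,
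$$(m_0\pm m_i,\ m_1\pm m_{i+1},\ m_2\pm m_{i+2})\in K_N\qquad(0\le i\le D-2).$$
The choice $m_j=t^j$ proves the first inclusion.

For the second, Lemma 3.1 gives $|t|\le1$ and $0\le1\pm m_i\le2$ for $i\le D-2$. Write
$$\psi(\tau)-\psi(t)-\psi'(t)(\tau-t)=(\tau-t)^2U(\tau),\qquad U(\tau)=c+\sum_{j\ge3}e_j\sum_{i=0}^{j-2}(j-1-i)\,t^{j-2-i}\tau^i .$$
The coefficients of $U-c$ have absolute sum at most $\|e\|\le c$. So $U$ is a nonnegative combination of the polynomials $1\pm\tau^i$, with total weight at most $2c$. By Lemma 3.1,
$$\mathbf m\big((1\pm\tau^i)(\tau-t)^2\big)\ge-2\cdot4^{-N}.$$
Applying $\mathbf m$ to the identity yields $\mathbf m(\psi)-\psi(t)\ge-4^{1-N}c$. □

### 3.2 Flatness

Different neurons may have curvatures of very different magnitudes. The next definition accounts for the limiting cases.

Let $L\subseteq\mathbb R^n$ be a subspace and let $\pi=(E_1,\dots,E_p)$ be an ordered partition of $[n]$. Let $L^j$ be the projection of $L_{E_1\cup\dots\cup E_{j-1}}$ onto the coordinates $E_j$, and put $L^\pi=L^1\oplus\dots\oplus L^p$. The dimensions telescope, so $\dim L^\pi=\dim L$. The summands are orthogonal for every $q_h$.

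**Definition 3.3 (Flatness).** The *flatness* $\nu(L)$ is the largest nullity of $q_h$ restricted to $L^\pi$, over all $\pi$ and all $h$ with no zero entry. The flatness $\nu(X)$ of a polytope is the largest flatness among the direction spaces of its faces.

Fixing coordinates does not increase flatness:
$$\nu(L_S)\le\nu(L).\tag{1}$$
Indeed, $(L_S)^\pi$ is an orthogonal summand of $L^{\pi'}$ for $\pi'=(S,E_1\setminus S,\dots,E_p\setminus S)$, with empty blocks omitted.

**Theorem 3.4.** *Every polytope $X\subset\mathbb R^n$ has $\nu(X)\le\lfloor n/2\rfloor$. Generic $X$ has $\nu(X)\le k(n-1)<\sqrt{2n}$.*

*Proof.* The form $q_h$ is nondegenerate on $\mathbb R^n$. The kernel of its restriction to a subspace is contained in its own $q_h$-orthogonal complement, so it has dimension at most $n/2$.

For the second claim, take $W$ with independent standard Gaussian entries. Each face of $WZ+c$ is the image of a face of $Z$. The image under $W$ of a fixed subspace is uniformly distributed on a Grassmannian. It therefore suffices to treat a uniformly random subspace $L$ of fixed dimension and a fixed partition $\pi$.

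Almost surely $\dim L_S=\max(0,\dim L-|S|)$ for all $S$. Hence all but at most one of the spaces $L^j$ equal $0$ or $\mathbb R^{E_j}$, and these contribute no nullity. By invariance under rotations of its block, the exceptional space is a uniformly random subspace of $\mathbb R^a$, of a fixed dimension $b$, for some $a\le n$. We may represent it as the column space of a Gaussian $a\times b$ matrix $V$.

Fix a diagonal sign matrix $\Sigma$. On matrices of full column rank, the map $V\mapsto V^\top\Sigma V$ is a submersion into the symmetric matrices. Indeed, its derivative sends $\frac12\Sigma V(V^\top V)^{-1}B$ to any given symmetric $B$. Symmetric matrices of nullity $r$ form a manifold of codimension $r(r+1)/2$. So their preimage $\mathcal Z_{\Sigma,r}$ is empty or a manifold of dimension $ab-r(r+1)/2$.

Suppose some $q_h$ has nullity $r$ on the column space of $V$. Scale $h$ so that $|h_1|=1$, and write $\operatorname{diag}(h)=\Sigma\Delta^2$ with $\Delta$ positive diagonal. Then $V\in\Delta^{-1}\mathcal Z_{\Sigma,r}$. All such $V$ lie in finitely many smooth images of manifolds of dimension
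$$(a-1)+ab-r(r+1)/2 .$$
These images have measure zero when $r(r+1)/2>a-1$. Almost surely, then, $r(r+1)/2\le n-1$ for all $h$ simultaneously. □

The same bound holds for $\{x:Ax\le\beta\}$ intersected with a box, for almost every $A$ and every $\beta$. Its direction spaces have the form $(\ker A_T)_S$, where $A_T$ is a set of rows, so the proof and (1) apply.

### 3.3 A Uniform Curvature Gap

For $\eta\in(0,1)$, define
$$q_h^\pm(v)=\sum_i(h_i\pm\eta|h_i|)v_i^2 .$$

**Lemma 3.5 (Gap).** *Let $L$ be a subspace with $\nu(L)\le\nu$. For all sufficiently small $\eta>0$, the following holds.*

$(*)$ *For every $h\in\mathbb R^n$, if $q_h^+$ is positive definite on $L$, then $q_h^-$ has at most $\nu$ negative eigenvalues on $L$.*

*Proof.* Otherwise there are counterexamples $h$ along a sequence $\eta\to0$. Being a counterexample is an open condition on $h$, so we may assume that no entry is zero. Put $d_i=\sqrt{|h_i|}$ and $\Delta=\operatorname{diag}(d)$. Pass to a subsequence along which the sign vector $\sigma$ of $h$ is constant, every ratio $d_i/d_{i'}$ converges in $[0,\infty]$, and $\Delta L$ converges to a subspace $L_\infty$ in the Grassmannian.

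With $w=\Delta v$ we have $q_h^\pm(v)=q_\sigma(w)\pm\eta|w|^2$. So all eigenvalues of $q_\sigma$ on $\Delta L$ exceed $-\eta$, and at least $\nu+1$ of them are below $\eta$. Therefore $q_\sigma$ has nullity at least $\nu+1$ on $L_\infty$.

Place two coordinates in the same block if their ratio has a finite positive limit. Order the blocks by decreasing magnitude to obtain $\pi=(E_1,\dots,E_p)$. Choose $i_j\in E_j$, and let $\bar\Delta$ be the positive diagonal matrix with entries $\lim d_i/d_{i_j}$ for $i\in E_j$.

If $v\in L$ vanishes on the blocks before $E_j$, then $\Delta v/d_{i_j}$ converges to $\bar\Delta$ applied to the $E_j$-part of $v$. Hence $\bar\Delta L^\pi\subseteq L_\infty$, and equality follows by dimension. The form with coefficients $\sigma_i\bar\Delta_{ii}^2$ thus has nullity at least $\nu+1$ on $L^\pi$, a contradiction. □

Since $(*)$ quantifies over all $h$, it is preserved, with the same $\eta$, when $L$ is rescaled by a positive diagonal matrix.

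## 4 Triangle Chain Machine

### 4.1 Overview of TCM

Fix a piecewise smooth $F$ and a polytope $X\subseteq I^n$, and let $\nu=\nu(X)$. By (1) and Lemma 3.5, we can choose $\eta\in(0,1)$ so that $(*)$ holds for all the finitely many spaces $L_S$, where $L$ is the direction space of a face of $X$. Put $\theta=\eta/3$.

TCM proceeds as follows.

1. Cut $I$ into intervals on which $F$ is nearly quadratic. This cuts $X$ into cells.
2. In each cell, group the coefficient vectors $b$ of the outputs into classes. For each class:
   - discard every face that has a direction of concavity;
   - on each remaining face, grid at most $\nu$ directions and use triangle chains for the rest;
   - take the convex hull of the resulting polyhedra.
3. Intersect over the classes, and take the convex hull over the cells.

### 4.2 Problem Decomposition

Suppose that $I$ is cut into $m$ intervals, on each of which $F$ is within $\varepsilon$ of a polynomial of degree at most $D$, with $D\ge2$. By Taylor's theorem, we may take:

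- $m=O(\varepsilon^{-1/(D+1)})$ for any fixed $D$, if $F$ is piecewise smooth;
- $m=O(1)$ and $D=O(\Lambda)$, if $F$ is piecewise analytic.

**Lemma 4.1.** *The interval $I$ can be cut into $O(mD^2\Lambda)$ intervals $[c-w,c+w]$, on each of which*
$$F(c+wt)=a_0+a_1t+a_2\varphi(t)+O(\varepsilon)\qquad(|t|\le1).$$
*Here $|a_2|=O(1)$, and $\varphi(t)=t^2+e(t)$ has degree at most $D$ and satisfies $\|e\|\le\theta$.*

*Proof.* Consider one of the $m$ intervals, with polynomial $p$. If $p''$ is constant, keep the interval and take $e=0$. Otherwise let $R$ be the set of real parts of the complex roots of $p''$.

The points within $\varepsilon$ of $R$ can be cut into $O(D)$ intervals of length at most $2\varepsilon$. On these, take $a_1=a_2=0$ and $e=0$, using that $F$ is Lipschitz.

The remainder consists of $O(D)$ intervals on which the distance to $R$ is monotone and at least $\varepsilon$. Cut each where this distance passes through a geometric progression of ratio $1+\theta/(2D)$. This gives $O(D^2\Lambda)$ intervals in total, each with $w\le\theta\operatorname{dist}(c,R)/(2D)$.

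On such an interval, expand $p(c+wt)=a_0+a_1t+a_2(t^2+e(t))$, where $a_2=w^2p''(c)/2\ne0$. Taking the product over the roots $\zeta$ of $p''$,
$$1+\sum_{j\ge3}\binom j2e_jt^{j-2}=\frac{p''(c+wt)}{p''(c)}=\prod_\zeta\Big(1+\frac{wt}{c-\zeta}\Big).$$
Therefore $\|e\|\le(1+\theta/(2D))^D-1\le\theta$.

Finally, $p(c+w)+p(c-w)-2p(c)=a_2(2+e(1)+e(-1))$. The left side is bounded and the last factor is at least $1$, so $|a_2|=O(1)$. □

### 4.3 Atomic Lifting

An *atomic problem* consists of a nonempty polytope $Y\subseteq[-1,1]^n$ and polynomials $\varphi_i(t)=t^2+e_i(t)$ of degree at most $D$ with $\|e_i\|\le\theta$. We require that $Y$ has $O(1)$ faces and that all its direction spaces satisfy $(*)$. Write $\varphi(t)=(\varphi_1(t_1),\dots,\varphi_n(t_n))$.

**Lemma 4.2 (Atomic Lifting).** *Every atomic problem has an $O(\varepsilon)$-precise polyhedron of size $O(\varepsilon^{-\nu/2}D\Lambda^{n+1})$.*

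*Proof.* Put $g_b(t)=b\cdot\varphi(t)$. Let
$$\mathcal G=\{0\}\cup\{\pm(1+\theta)^{-j}:0\le j\le\lceil\log_{1+\theta}(1/\varepsilon)\rceil\}.$$
For $h\in\mathcal G^n$, define the class
$$B_h=\{b:|b_i-h_i|\le\theta|h_i|\text{ for all }i\}.$$
There are $O(\Lambda^n)$ classes. They cover every $b$ whose entries are zero or have absolute value in $[\varepsilon,1]$.

Fix $h$. For $G\subseteq Y$, set
$$\mathcal E(G)=\{(t,y):t\in G,\ b\cdot y\ge g_b(t)\text{ for all }b\in B_h\}.$$
Call a face of $Y$ *kept* if $q_h^+$ is positive definite on its direction space. In particular, all vertices are kept.

*Step 1: the kept faces suffice.* Let $G$ be a face that is not kept. Its direction space contains some $v\ne0$ with $q_h^+(v)\le0$. For every $b\in B_h$, the second derivative of $g_b$ along $v$ is
$$\sum_ib_i\big(2+e_i''(t_i)\big)v_i^2\le2\sum_i\big(h_i+(2\theta+\theta^2)|h_i|\big)v_i^2\le2q_h^+(v)\le0 .$$

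Let $(t,y)\in\mathcal E(G)$. Extend the line through $t$ in direction $v$ to the boundary of $G$. This writes $t=\lambda t'+(1-\lambda)t''$, with $\lambda\in[0,1]$ and $t',t''$ in proper faces of $G$. By concavity, the vector
$$o=y-\lambda\varphi(t')-(1-\lambda)\varphi(t'')$$
satisfies $b\cdot o\ge0$ for all $b\in B_h$. So $(t,y)$ is a convex combination of $(t',\varphi(t')+o)$ and $(t'',\varphi(t'')+o)$, which belong to the sets $\mathcal E$ of those faces. Induction on dimension gives
$$\mathcal E(Y)\subseteq\operatorname{conv}\bigcup_{G\text{ kept}}\mathcal E(G).\tag{2}$$

*Step 2: approximating a kept face.* For $b\in B_h$, write
$$g_b(t)=q_h^-(t)+\sum_i\psi_{b,i}(t_i),\qquad \psi_{b,i}(\tau)=(b_i-h_i+\eta|h_i|)\tau^2+b_ie_i(\tau).$$
The quadratic coefficient of $\psi_{b,i}$ is at most $2$ and at least
$$2\theta|h_i|\ge(1+\theta)\theta|h_i|\ge\|b_ie_i\| .$$
So Lemma 3.2 applies to $\psi_{b,i}$. We use it with $N=\lceil\log_4(1/\varepsilon)\rceil$.

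Diagonalize $q_h^-$ on the direction space of a kept face $G$, in an orthonormal basis centered at a point of $G$. Dividing the coordinates by $2\sqrt n$ gives
$$q_h^-(t)=\ell(t)+\sum_j\lambda_js_j(t)^2\qquad(t\in G).$$
Here $\ell$ and the $s_j$ are affine, $|s_j|\le1$ on $G$, and $|\lambda_j|\le8n$. By $(*)$, at most $\nu$ of the $\lambda_j$ are negative.

For each negative $\lambda_j$, cut the range $[-1,1]$ of $s_j$ into $\lceil\varepsilon^{-1/2}\rceil$ equal intervals. This cuts $G$ into $O(\varepsilon^{-\nu/2})$ pieces. On each piece $G'$, the secant $\hat s_j$ of $s_j^2$ is affine in $t$ and satisfies $s_j^2\le\hat s_j\le s_j^2+\varepsilon$.

Define $\mathcal D(G')$ by $t\in G'$ and the following constraints, where $b$ ranges over the at most $2^n$ corners of $B_h$:
$$(s_j(t),r_j)\in P_{\tau^2}\ \ \text{for }\lambda_j>0,\qquad (t_i,r_{b,i})\in P_{\psi_{b,i}},$$
$$b\cdot y\ge\ell(t)+\sum_{\lambda_j>0}\lambda_jr_j+\sum_{\lambda_j<0}\lambda_j\hat s_j(t)+\sum_ir_{b,i}.$$
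Its size is $O(D\Lambda)$. Lemma 3.2 gives
$$\mathcal E(G')\subseteq\mathcal D(G')\subseteq\{(t,y):t\in G',\ b\cdot y\ge g_b(t)-O(\varepsilon)\text{ for all }b\in B_h\}.\tag{3}$$
The last inequality extends from the corners to all of $B_h$ because $b\cdot y-g_b(t)$ is linear in $b$.

*Step 3: combining the classes.* Let $\mathcal M_h$ be the closed convex hull of all the sets $\mathcal D(G')$ built for $h$, and put
$$\mathcal M=\{(t,y):\|y\|_\infty\le2\}\cap\bigcap_{h\in\mathcal G^n}\mathcal M_h .$$
Balas's theorem gives the stated size. By (2) and (3), each $\mathcal M_h$ contains the graph of $\varphi$ over $Y$. Since also $|\varphi_i|\le2$, we have $H(Y,\varphi)\subseteq\mathcal M$.

Now let $(t,y)\in\mathcal M$, so that $t\in Y$. Take any $a\in\mathbb R^n$ and any $b$ with $\|b\|_1=1$. Obtain $b'$ from $b$ by zeroing the entries of absolute value below $\varepsilon$, and choose $h$ with $b'\in B_h$. By (3), the inequality
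$$a\cdot t+b'\cdot y\ge\min_{t'\in Y}\big(a\cdot t'+g_{b'}(t')\big)-O(\varepsilon)$$
holds on every $\mathcal D(G')$ built for $h$, and hence on $\mathcal M_h$. Replacing $b'$ by $b$ changes each side by at most $2n\varepsilon$. So, for a constant $C$ independent of $a$ and $b$,
$$a\cdot t+b\cdot y\ge\min_{(t',y')\in H(Y,\varphi)}(a\cdot t'+b\cdot y')-C\varepsilon .$$
No hyperplane with $b\ne0$ can therefore strictly separate $(t,y)$ from the compact convex set $H(Y,\varphi)+(\{0\}\times[-C\varepsilon,C\varepsilon]^n)$. Neither can one with $b=0$, since $t\in Y$. Hence $(t,y)$ belongs to that set. □

### 4.4 Approximation Composition

**Theorem 4.3 (Main Theorem).** *Let $F:I\to\mathbb R$ be continuous and piecewise smooth, let $X\subseteq I^n$ be a nonempty polytope, and let $\nu=\nu(X)$. For every fixed $\gamma>0$ and all $\varepsilon\in(0,1/4)$, TCM yields an $\varepsilon$-precise polyhedron for $(X,F)$ of size*
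$$O\big(\varepsilon^{-\nu/2-\gamma}\big).$$
*If $F$ is piecewise analytic, the size is $O\big(\varepsilon^{-\nu/2}\log^{4n+2}(1/\varepsilon)\big)$. Moreover:*

1. *$\nu\le\lfloor n/2\rfloor$ for every $X$;*
2. *$\nu\le k(n-1)<\sqrt{2n}$ for generic $X$;*
3. *the same constants serve all translated and uniformly scaled copies of $X$ inside $I^n$.*

*Proof.* Products of the intervals from Lemma 4.1 give $O((mD^2\Lambda)^n)$ boxes $Q$. Consider one with $X\cap Q\ne\emptyset$.

Each face of $X\cap Q$ has direction space $L_S$, for some direction space $L$ of $X$ and some $S\subseteq[n]$. The number of faces is at most $3^n$ times that of $X$. The substitution $x_i=c_i+w_it_i$ preserves $(*)$, so it turns $X\cap Q$ into an atomic problem.

Apply Lemma 4.2, and map the result by
$$(t_i,y_i)\mapsto(c_i+w_it_i,\ a_{0,i}+a_{1,i}t_i+a_{2,i}y_i).$$
Then add $\{0\}\times[-C\varepsilon,C\varepsilon]^n$, with $C$ large enough to cover the error in Lemma 4.1. Since $|a_{2,i}|=O(1)$, the resulting polyhedron $\mathcal M_Q$ is $O(\varepsilon)$-precise for $(X\cap Q,F)$.

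Let $\mathcal M$ be the closed convex hull of all the $\mathcal M_Q$. It contains the graph of $F$ over $X$. Each $\mathcal M_Q$ lies in the closed convex set $H(X,F)+(\{0\}\times[-C'\varepsilon,C'\varepsilon]^n)$ for a common constant $C'$, so $\mathcal M$ does too. Its size is
$$O\big((mD^2\Lambda)^n\cdot\varepsilon^{-\nu/2}D\Lambda^{n+1}\big).$$
Run the construction with $\varepsilon/C'$ in place of $\varepsilon$. For piecewise smooth $F$, choose a fixed $D$ with $n/(D+1)<\gamma$. For piecewise analytic $F$, use $m=O(1)$ and $D=O(\Lambda)$. This gives the two size bounds.

Claims 1 and 2 are Theorem 3.4. Claim 3 holds because the constants depend on $X$ only through its direction spaces and its number of faces. □

### 4.5 Complexity Analysis

The bounds are asymptotic in $\varepsilon$. Their constants grow with $n$, with the number of faces, and with $1/\eta$. Lemma 3.5 obtains $\eta$ by compactness, so we have no quantitative lower bound on it.

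Soundness and precision do not depend on this choice. The construction works with any $\eta\in(0,1)$ if Step 2 grids every negative direction that it finds. Property $(*)$ is used only to count those directions.

## 5 Evaluation of Optimality

We now compare TCM with all linear formulations. The argument combines Yannakakis's factorization [25], the $L^2$ smoothing of averages over lines, and the direct-sum conditioning of information complexity [5, 10]. It serves to calibrate Theorem 4.3, and we claim no novelty for these tools.

### 5.1 One Coordinate

Let $\mathcal U=[0,1]^2$, with points $p=(u,\alpha)$ and $r=(v,\beta)$. Extend functions on $\mathcal U$ by zero. Define
$$T_zg(u,\alpha)=\int_0^1g(v,\alpha-uv-z)\,dv,$$
and let $\mu_z$ be the measure on $\mathcal U\times\mathcal U$ with $\int f(p)g(r)\,d\mu_z=\langle f,T_zg\rangle$. It is supported on $\alpha-uv-\beta=z$ and has mass at most $1$. The mass of $\mu_0$ is $3/4$. Write $T=T_0$, with adjoint $T^*f(v,\beta)=\int_0^1f(u,\beta+uv)\,du$.

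For $0<\delta\le1$ we have
$$|\langle f,(T_0-T_\delta)g\rangle|\le\lambda\|f\|_2\|g\|_2,\qquad\lambda=\sqrt{4\pi\delta}.\tag{4}$$
To see this, take the Fourier transform in $\alpha$. At frequency $\xi$, the function $(T_0-T_\delta)g$ becomes
$$(1-e^{-i\xi\delta})\int e^{-i\xi uv}\,\hat g(v,\xi)\,dv .$$
By Plancherel's theorem, the integral has squared $L^2$ norm in $u$ at most $(2\pi/|\xi|)\|\hat g(\cdot,\xi)\|_2^2$. Also $|1-e^{-i\xi\delta}|^2\le2|\xi|\delta$. Integrating in $\xi$ proves (4).

**Lemma 5.1.** *Let $f,g\ge0$ be bounded and measurable on $\mathcal U$. Where $f(p)g(r)>0$, put $\rho=Tg(p)\,T^*f(r)/(f(p)g(r))$. For every $\tau>0$,*
$$\int_{\rho\ge\tau}fg\,d\mu_0\le\int fg\,d\mu_\delta+7\lambda\tau^{-1/2}\int fg\,d\mu_0 .$$

*Proof.* Let $\Phi=\int fg\,d\mu_0$. For $i\in\mathbb Z$, put
$$A_i=\{f>0,\ 2^i\le Tg/f<2^{i+1}\},\qquad m_i=\int_{A_i}f\,Tg .$$
Then $\|f1_{A_i}\|_2^2\le2^{-i}m_i$ and $\sum_im_i=\Phi$. Define $A'_j$ and $m'_j$ in the same way from $T^*f/g$.

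The disjoint rectangles $A_i\times A'_j$ with $2^{i+j}>\tau/4$ cover $\{\rho\ge\tau\}$. Apply (4) to each. By Cauchy–Schwarz, the errors sum to at most
$$\lambda\sum_{s:\,2^s>\tau/4}2^{-s/2}\sum_i\sqrt{m_im'_{s-i}}\le\frac{2\lambda\tau^{-1/2}\Phi}{1-2^{-1/2}}\le7\lambda\tau^{-1/2}\Phi .\qquad\square$$

### 5.2 Several Coordinates

Let $\mu=\mu_0^{\otimes d}$, and let $\mu^{(i)}$ be the same product with its $i$-th factor replaced by $\mu_\delta$.

**Lemma 5.2.** *Let $f,g\ge0$ be bounded and measurable on $\mathcal U^d$, with $f(p)g(r)\le B$ on the support of $\mu$. Then*
$$\int fg\,d\mu\le4\sum_{i=1}^d\int fg\,d\mu^{(i)}+4(28d\lambda)^d\min\Big\{B,\sqrt{B\|f\|_1\|g\|_1}\Big\}.$$

*Proof.* Let $\Phi$ be the left side. We may assume $\sum_i\int fg\,d\mu^{(i)}<\Phi/4$. Let $\mathbb P$ be the probability measure $fg\,\mu/\Phi$.

Obtain $f_i$ from $f$ by applying $T^*$ in coordinates $i+1,\dots,d$. Obtain $g_i$ from $g$ by applying $T$ in coordinates $1,\dots,i$. Both are functions of $(p_{\le i},r_{>i})$, and the marginal density of these variables under $\mathbb P$ is $f_ig_i/\Phi$. In particular, all $f_i,g_i$ are positive almost surely. Put
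$$\rho_i=\frac{f_{i-1}\,g_i}{f_i\,g_{i-1}},\qquad\text{so that}\qquad\prod_{i=1}^d\rho_i=\frac{f_0(r)\,g_d(p)}{f(p)\,g(r)} .$$

Fix $(p_{<i},r_{>i})$ and apply Lemma 5.1 to $f_i$ and $g_{i-1}$, as functions of $p_i$ and $r_i$. Take $\tau=(28d\lambda)^2$ and integrate over the fixed variables. This gives
$$\mathbb P(\rho_i\ge\tau)\le\frac1\Phi\int fg\,d\mu^{(i)}+\frac1{4d}.$$
Hence $\prod_i\rho_i<\tau^d$ with probability greater than $1/2$.

The marginal densities of $r$ and $p$ are $f_0g/\Phi$ and $fg_d/\Phi$. So each of the events
$$f_0<\frac{\Phi}{4\|g\|_1},\qquad g_d<\frac{\Phi}{4\|f\|_1}$$
has probability at most $1/4$. Outside them, $\prod_i\rho_i\ge\Phi^2/(16B\|f\|_1\|g\|_1)$.

Since $\mathcal U^d$ has volume $1$, each of the events $f_0g<\Phi/4$ and $fg_d<\Phi/4$ also has probability at most $1/4$. Outside these, $\prod_i\rho_i\ge\Phi^2/(16B^2)$.

Each of the two lower bounds holds with probability at least $1/2$, so each is less than $\tau^d$. Solving for $\Phi$ proves the lemma. □

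### 5.3 The Lower Bound

**Theorem 5.3.** *Let $n\ge3$, $k=k(n)$ and $e(n)=\max\{(k-3)/2,\,(k-1)/4\}$. For generic $X$ of dimension at least $k$, the following hold as $\varepsilon\to0$.*

1. *Every $\varepsilon$-precise polyhedron for $(X,x^2)$ has size $\Omega(\varepsilon^{-e(n)})$.*
2. *Let $F$ be piecewise smooth, with $F''(t_0)\ne0$ at an interior point $t_0$ of a piece. Every $\varepsilon$-precise polyhedron for $(t_0\mathbf 1+\varepsilon^{1/3}X,\,F)$ has size $\Omega(\varepsilon^{-e(n)/3})$.*

*Proof.* Let $G$ be a $k$-dimensional face of $X$. Generically, since $k<n$, its direction space is the image under $W$ of the direction space of a $k$-dimensional face of $Z$. As $n\ge k(k+1)/2$, the squares of $n$ linear forms on $\mathbb R^k$ span all quadratic forms for some choice of forms, and hence for almost every choice. So every quadratic polynomial on $\operatorname{aff}G$ is an affine function plus a linear combination of $x_1^2,\dots,x_n^2$.

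Take an $\varepsilon$-precise polyhedron of size $R$, and add the equations $x\in\operatorname{aff}G$. Because $G$ is a face, the result $\mathcal M$ is $\varepsilon$-precise for $(G,x^2)$.

Put $d=k-1$. Parametrize $\operatorname{aff}G$ affinely by $(u,s)\in\mathbb R^d\times\mathbb R$ so that $[0,1]^d\times[0,d]$ lies in $G$. For $p=(u_i,\alpha_i)_{i\le d}\in\mathcal U^d$, let $x(p)$ be the point with parameters $(u,\sum_i\alpha_i)$. For $r=(v_i,\beta_i)_{i\le d}\in\mathcal U^d$, write
$$\Big(s-u\cdot v-\sum_i\beta_i-\delta\Big)^2=\ell_r(x)+\sum_{i=1}^nb_{r,i}x_i^2\qquad\text{on }\operatorname{aff}G .$$
We can choose the affine function $\ell_r$ and the vector $b_r$ continuously in $r$, with $\|b_r\|_1\le C$ uniformly for $0<\delta\le1$. Then $\ell_r(x)+b_r\cdot y+C\varepsilon\ge0$ on $\mathcal M$.

By the affine Farkas lemma, this function is, modulo the equations, a nonnegative combination of the constant $1$ and the $R$ slacks of the formulation. Evaluating at a lift of the graph point over $x(p)$ gives
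$$S(p,r):=\Big(\sum_{i=1}^d(\alpha_i-u_iv_i-\beta_i)-\delta\Big)^2+C\varepsilon=\sum_{j=0}^Rf^j(p)\,g^j(r),\qquad f^j,g^j\ge0 .$$
Choose the lifts and multipliers of minimum Euclidean norm. The minimum-norm point of a nonempty polyhedron with a fixed matrix depends continuously on its right-hand side. So all the factors are continuous.

On the support of $\mu$ we have $S=\delta^2+C\varepsilon$, and on the support of $\mu^{(i)}$ we have $S=C\varepsilon$. Set $\delta^2=8dC(4/3)^d\varepsilon$. Apply Lemma 5.2 to each term with $B=2\delta^2$, and sum. Since $\sum_j\|f^j\|_1\|g^j\|_1=\iint S=O(1)$, Cauchy–Schwarz gives
$$(3/4)^d\delta^2\le4dC\varepsilon+O(\delta^{d/2})\min\big\{\delta^2(R+1),\ \delta\sqrt{R+1}\big\}.$$
The first term on the right is half of the left side. Therefore
$$R+1=\Omega\big(\max\{\delta^{-d/2},\ \delta^{2-d}\}\big),$$
which proves claim 1.

For claim 2, put $\kappa=\varepsilon^{1/3}$. For bounded $x$,
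$$F(t_0+\kappa x)=F(t_0)+\kappa F'(t_0)x+\tfrac12\kappa^2F''(t_0)\big(x^2+O(\kappa)\big).$$
Apply the corresponding affine change of variables to an $\varepsilon$-precise polyhedron, and add a box of radius $O(\kappa)$ in the outputs. This costs $2n$ inequalities. The result is precise for $(X,x^2)$ to within $O(\varepsilon/\kappa^2+\kappa)=O(\varepsilon^{1/3})$, so claim 1 applies. □

**Summary.** On generic polytopes of dimension at least $k(n)$, the optimal exponent for $x^2$ lies between $(k(n)-3)/2$ and $k(n-1)/2$. It is therefore $\sqrt{n/2}+O(1)$. For every piecewise smooth activation that is not piecewise linear, the worst case over translated and scaled copies of such a polytope has exponent $\Theta(\sqrt n)$.

## 6 Related Works

### 6.1 Convex Lifting

Our convex hulls of unions are those of Balas [4]. Logarithmic approximations of quadratic constraints are due to Ben-Tal and Nemirovski [7]. Lemma 3.2 is an auxiliary extension of their construction, and products of such formulations were used for cyclic polytopes in [8].

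Kwan, Sauermann and Zhao [16] obtain square-root savings in the exact extension complexity of random polytopes in fixed dimension. Braun et al. [9] and Fawzi [14] prove lower bounds for approximating spectrahedra as the dimension grows. In Sect. 5 the dimension is fixed and the error tends to zero.

### 6.2 Convex Hull Approximation

Dudley's theorem [13], applied in $\mathbb R^{2n}$, gives $O(\varepsilon^{-(2n-1)/2})$ facets for Hausdorff error $\varepsilon$. Dey and Kocuk [12] study our hull for power functions. They give conic relaxations, and exact descriptions for the square on low-dimensional standard simplices.

Several of our steps have classical sources:

- Vavasis [24] grids only the negative eigendirections of one fixed quadratic objective.
- Passing to the boundary of a polytope along suitable lines is a standard convexification step; see [23].
- Adding multiples of squares to force convexity is the device of αBB [1].
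- The count $r(r+1)/2$ underlies rank bounds in semidefinite programming [2, 22].
- The spaces $L^\pi$ are the limits of $L$ under diagonal scaling, studied in [15].

What we add is the flatness parameter and a curvature gap that is uniform over all weights and cells. Together they let a single formulation serve every objective while gridding fewer than $\sqrt{2n}$ directions at a time on generic polytopes.

### 6.3 DNN Verification

STM [17] is the closest work and the source of the CAL problem. STM, PRIMA [21], WraLU [18] and WraAct [19] give sound constraints without auxiliary variables and assess their precision experimentally.

Exact hulls are known for one neuron composed with an affine map over a box, for ReLU [3] and for convex or S-shaped activations [11]. Mao, Zhang and Vechev [20] show that even exact layerwise hulls are incomplete for deep networks. Accordingly, our guarantee concerns the hull of a group of neurons, and not the output range of a whole deep network.

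## 7 Conclusion

For continuous, piecewise smooth activations, a sound lifting can be made $\varepsilon$-precise at a cost controlled by the flatness of the input polytope. For fixed $n$, the exponent is at most $n/4$ on every polytope and at most $\sqrt{n/2}$ on generic ones. The latter is optimal up to an additive constant for the square activation on generic full-dimensional polytopes.

We do not know whether non-generic polytopes can force an exponent of order larger than $\sqrt n$. We have not implemented TCM, and practical use would require reducing its constants and logarithmic factors.
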